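# The attainable laws of an order statistic with given marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all laws of the $k$-th order statistic of $n$ random variables with arbitrary given marginals and unknown dependence. A distribution is attainable if and only if it satisfies three explicit inequalities. This extends a theorem of Lin, Sun and Wang, which decides whether the pointwise distribution bounds are attainable, and the known characterizations for identical marginals and for the maximum. We also quantify how closely one coupling can approach the upper distribution bound. For all marginals, there is a coupling within a factor $1+1/2+\dots+1/k$ of it at every threshold, and there is a coupling within Kolmogorov distance $1/e$ of it. The first constant is optimal when $n\ge 2k-1$, and the second is optimal over all $n$ and $k$. As applications, we bound the relative error of the known upper bounds for Expected Shortfall and the mean, and we obtain an explicit formula for the optimal transport cost in a model with outliers.

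**Keywords:** order statistics, dependence uncertainty, multi-marginal optimal transport, stochastic order.

## 1 Introduction

Optimal transport (OT) seeks the best and the worst dependence structure compatible with given marginals. In auctions, reliability and multiple testing, the quantity of interest is often an order statistic.

Let $n\ge2$ and $k\in[n]=\{1,\dots,n\}$, and let $F_1,\dots,F_n$ be distribution functions (cdfs) on $\mathbb R$. Write $\mathcal F$ for the set of couplings $\mathbf X=(X_1,\dots,X_n)$ with $X_i\sim F_i$, and $X_{(k)}$ for the $k$-th smallest component. Lin, Sun and Wang (2026) study
$$
\inf_{\mathbf X\in\mathcal F}\rho(c(X_{(k)}))\quad\text{and}\quad\sup_{\mathbf X\in\mathcal F}\rho(c(X_{(k)})), \tag{1}
$$
where $c$ is a cost and $\rho$ is the mean or another law-invariant risk measure. Call a cdf $K$ *attainable* if $X_{(k)}\sim K$ for some $\mathbf X\in\mathcal F$. Both problems in (1) are optimizations over attainable cdfs.

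Every attainable $K$ satisfies $H\le K\le G$, where the cdfs $G$ and $H$ are given by
$$
G(t)=1\wedge\min_{\substack{J\subseteq[n]\\|J|>n-k}}\frac{\sum_{i\in J}F_i(t)}{|J|-(n-k)},\qquad
1-H(t)=1\wedge\min_{\substack{J\subseteq[n]\\|J|>k-1}}\frac{\sum_{i\in J}(1-F_i(t))}{|J|-(k-1)}. \tag{2}
$$
Both bounds are sharp at each fixed $t$ (Rüger, 1978; Salako, 2025; Lin et al., 2026, Proposition 10). The central result of Lin et al. (2026, Theorem 4 and Proposition 11) determines when the two particular cdfs $G$ and $H$ are attainable. We address three further questions.

- (a) Which cdfs are attainable?
- (b) If $G$ or $H$ is not attainable, how close to it can one coupling come?
- (c) How large is the resulting error in the bounds for (1)?

First, we answer (a) completely. Theorem 1 shows that a cdf $K$ is attainable if and only if
$$
\sum_{i=1}^nF_i-K\ \text{ is increasing}, \tag{C1}
$$
$$
\sum_{i=1}^n\sup_{s\le t}\big(K(s)-F_i(s)\big)_+\le(n-k)K(t)\quad\text{for all }t\in\mathbb R, \tag{C2}
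$$
$$
\sum_{i=1}^n\sup_{s\ge t}\big(F_i(s)-K(s)\big)_+\le(k-1)(1-K(t))\quad\text{for all }t\in\mathbb R. \tag{C3}
$$
No assumption is made on the marginals or the rank. A one-sided version (Theorem 2) shows that $G$ can be attained on an arbitrary set of thresholds exactly when it can be attained on each pair of them.

Second, Theorem 3 identifies the increasing functions $\psi$ such that all marginals admit an attainable $K\ge\psi\circ G$. Write $h_m=\sum_{r=1}^m1/r$, with $h_0=0$. Then one can always achieve $K\ge G/h_k$, and one can always achieve $K\ge G-1/e$.

Third, for nonnegative risks, the upper bounds on the mean and Expected Shortfall (ES) in Lin et al. (2026, Theorems 6 and 7) are too large by a factor of at most $h_{n-k+1}$. This factor is optimal when $2k\ge n+1$. For a model with outliers, Theorem 4 gives the exact optimal expected cost.

Section 2 contains the technical step. Sections 3 and 4 treat question (a), Section 5 treats (b), and Section 6 treats (c). Section 7 concludes.

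**Related literature.** Explicit answers to (a) were known in two cases. For identical marginals, the attainable cdfs are those between $H$ and $G$ that satisfy (C1) (Rychlik, 1994). For the maximum, they are those below $\min_iF_i$ that satisfy (C1) (Ansari, 2026; see Cuculescu and Theodorescu, 2001, for the version for copulas along tracks). In both cases, apart from (C1), each threshold is constrained separately. This fails in general (Example 1).

For unequal marginals and general $k$, Rychlik (1995) decides whether $1\wedge\sum_iF_i/k$ is attainable, and Lin et al. (2026) deduce their criterion for $G$ from his. Their Propositions 14–16 also express attainability of a general law as the existence of $n$ jointly constrained bivariate measures, which is a linear feasibility problem for finite supports. Conditions (C1)–(C3) contain no unknown auxiliary objects. Our proof does not use these earlier results.

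Du, Tang, Wang and Zhang (2025) maximize the expected second-highest bid for two types of marginals, using a linear program when one type occurs only once. After a change of sign, Theorem 4 gives a formula for that case.

## 2 Technical tool: Running maxima

Throughout, $q=n-k$, monotonicity is meant in the weak sense, and $\mu_i$ is the measure with cdf $F_i$. For measures, $\alpha\le\beta$ means $\alpha(D)\le\beta(D)$ for all Borel sets $D$. We regard measures on $\mathbb R$ as measures on the compact space $\overline{\mathbb R}=[-\infty,\infty]$.

*Reflection* means replacing $\mathbf X$ by $-\mathbf X$. It replaces $k$ by $n-k+1$, $q$ by $k-1$, and each cdf $F$ by $\widehat F(t)=1-F((-t)-)$.

The first lemma is a standard form of the marginal theorem of Strassen (1965).

**Lemma 1.** *Let $\eta$ be a probability measure on a compact metric space $E$, and let $S\subseteq\overline{\mathbb R}^n\times E$ be nonempty and closed. Suppose that*
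$$\int\chi\,d\eta\le\sum_{i=1}^n\int\varphi_i\,d\mu_i$$
*for all continuous $\varphi_i:\overline{\mathbb R}\to\mathbb R$ and $\chi:E\to\mathbb R$ such that $\min\varphi_i=0$ for each $i$ and $\chi(e)\le\sum_i\varphi_i(x_i)$ for $(\mathbf x,e)\in S$. Then some probability measure on $S$ has marginals $\mu_1,\dots,\mu_n,\eta$.*

*Proof.* The tuples of marginals of probability measures on $S$ form a convex, weak\* compact set. If $(\mu_1,\dots,\mu_n,\eta)$ lies outside it, separation gives continuous functions with
$$\sum_i\int\varphi_i\,d\mu_i-\int\chi\,d\eta<\min_{(\mathbf x,e)\in S}\Big(\sum_i\varphi_i(x_i)-\chi(e)\Big).$$
After adding constants to the functions, we may assume that $\min\varphi_i=0$ and that the right side is zero. This contradicts the hypothesis. ∎

The second lemma converts (C2) into an integral inequality. Its key point is that the running maximum of $K-F_i$ cannot grow through mass shared by the two laws.

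**Lemma 2.** *Let $\nu$ be a probability measure on $(-\infty,\infty]$ such that $K(t)=\nu((-\infty,t])$ satisfies (C2). Let $\eta_i$ be nonnegative measures with $\eta_i\le\mu_i$ and $\eta_i\le\nu$. For all bounded decreasing functions $L_1,\dots,L_n,\theta:\overline{\mathbb R}\to[0,\infty)$,*
$$
\sum_i\int L_i\,d(\nu-\mu_i)\le q\int\theta\,d\nu+\sum_i\int(L_i-\theta)_+\,d(\nu-\eta_i). \tag{3}
$$

*Proof.* Put $M_i(t)=\sup_{s\le t}(K(s)-F_i(s))_+$. This function is increasing and $0\le M_i\le K$. For $t<s\le t'$,
$$K(s)-F_i(s)=K(t)-F_i(t)+(\nu-\mu_i)((t,s])\le M_i(t)+(\nu-\eta_i)((t,t']).$$
Hence $M_i(t')-M_i(t)\le(\nu-\eta_i)((t,t'])$. It follows that $M_i$ is right-continuous and is the distribution function of a measure $m_i\le\nu-\eta_i$ on $\mathbb R$.

If finite measures on $(-\infty,\infty]$ satisfy $\alpha((-\infty,t])\le\beta((-\infty,t])$ for all $t\le\infty$, then $\int f\,d\alpha\le\int f\,d\beta$ for every nonnegative decreasing $f$. This follows by integrating over the level sets of $f$. It applies to $(\alpha,\beta)=(\nu,\mu_i+m_i)$ by the definition of $M_i$, and to $(\sum_im_i,q\nu)$ by (C2). Therefore
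$$
\begin{aligned}
\sum_i\int L_i\,d(\nu-\mu_i)&\le\sum_i\int L_i\,dm_i\le\sum_i\int\theta\,dm_i+\sum_i\int(L_i-\theta)_+\,dm_i\\
&\le q\int\theta\,d\nu+\sum_i\int(L_i-\theta)_+\,d(\nu-\eta_i).\qquad∎
\end{aligned}
$$

## 3 Attainable laws of order statistics

Our main result also describes the joint law of $X_{(k)}$ and the index of a component that realizes it.

**Theorem 1.** *Let $F_1,\dots,F_n$ and $K$ be cdfs on $\mathbb R$, and let $k\in[n]$. Then $K$ is attainable if and only if (C1), (C2) and (C3) hold.*

*In that case, let $\nu$ be the measure with cdf $K$. For every decomposition $\nu=\sum_i\eta_i$ with $0\le\eta_i\le\mu_i$, there are $\mathbf X\in\mathcal F$ and a random index $I$ such that $X_I=X_{(k)}$ and*
$$\mathbb P(X_{(k)}\in D,\ I=i)=\eta_i(D)\quad\text{for all Borel sets }D\text{ and all }i\in[n].$$

*Proof.* **Necessity.** Let $X_{(k)}\sim K$. Since $\{X_{(k)}\in D\}\subseteq\bigcup_i\{X_i\in D\}$, we have $\nu\le\sum_i\mu_i$, which is (C1). For $s\le t$,
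$$K(s)-F_i(s)\le\mathbb P(X_{(k)}\le s<X_i)\le\mathbb P(X_{(k)}\le t,\ X_i>X_{(k)}).$$
At most $n-k$ components exceed $X_{(k)}$, so taking suprema and summing gives (C2). For $s\ge t$,
$$F_i(s)-K(s)\le\mathbb P(X_i\le s<X_{(k)})\le\mathbb P(X_{(k)}>t,\ X_i<X_{(k)}).$$
At most $k-1$ components are below $X_{(k)}$, which gives (C3).

**Sufficiency.** By (C1), a decomposition exists: as in Ansari (2026), take $d\eta_i=f\,d\mu_i$ with $f=d\nu/d(\sum_j\mu_j)\le1$. Fix any decomposition. Let $E=\overline{\mathbb R}\times[n]$, define $\eta(D\times\{l\})=\eta_l(D)$, and consider the closed set
$$S=\{(\mathbf x,(y,l)):x_l=x_{(k)}=y\}.$$
A probability measure on $S$ with marginals $\mu_1,\dots,\mu_n,\eta$ provides the required $\mathbf X$ and $I$. Let $\varphi_i$ and $\chi$ be test functions as in Lemma 1. We verify its inequality in three steps.

(a) *Monotone parts of the test functions.* Define
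$$L_i(y)=\min_{x\le y}\varphi_i(x),\qquad R_i(y)=\min_{x\ge y}\varphi_i(x),$$
with $x$ ranging in $\overline{\mathbb R}$. Both functions are bounded and nonnegative, $L_i$ is decreasing, and $R_i$ is increasing. Since $\min\varphi_i=0$, we have $L_i\wedge R_i=0$. Consequently,
$$L_i=(L_i-R_i)_+,\qquad R_i=(R_i-L_i)_+,\qquad \delta_i:=\varphi_i-L_i-R_i\ge0. \tag{4}$$

(b) *A pointwise bound on $\chi$.* Let $P_l(y)$ be the sum of the $q$ largest numbers among $L_i(y)$, $i\ne l$. Let $Q_l(y)$ be the sum of the $k-1$ largest numbers among $R_i(y)$, $i\ne l$.

Fix $(y,l)$ and list the indices $i\ne l$ in decreasing order of $L_i(y)-R_i(y)$. Let $A$ consist of the first $q$ indices and $B$ of the remaining $k-1$. By (4), $L_i(y)$ decreases and $R_i(y)$ increases along the list. Thus
$$\sum_{i\in A}L_i(y)=P_l(y),\qquad\sum_{i\in B}R_i(y)=Q_l(y).$$
Set $x_l=y$. For $i\in A$, choose $x_i\ge y$ with $\varphi_i(x_i)=R_i(y)$. For $i\in B$, choose $x_i\le y$ with $\varphi_i(x_i)=L_i(y)$. Then $(\mathbf x,(y,l))\in S$, so
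$$
\begin{aligned}
\chi(y,l)&\le\varphi_l(y)+\sum_{i\in A}R_i(y)+\sum_{i\in B}L_i(y)\\
&=\delta_l(y)+\sum_{i=1}^n\big(L_i(y)+R_i(y)\big)-P_l(y)-Q_l(y).
\end{aligned}\tag{5}
$$

(c) *Integration.* Let $\theta(y)$ be the $(q+1)$-th largest of $L_1(y),\dots,L_n(y)$. This function is nonnegative and decreasing. Among the indices $i\ne l$, at least $q$ satisfy $L_i(y)\ge\theta(y)$, and at most $q$ satisfy $L_i(y)>\theta(y)$. Hence
$$P_l=q\theta+\sum_{i\ne l}(L_i-\theta)_+.$$
Since $\sum_{l\ne i}\eta_l=\nu-\eta_i$, the sum $\sum_l\int P_l\,d\eta_l$ is exactly the right side of (3). Lemma 2 gives
$$\sum_l\int P_l\,d\eta_l\ge\sum_i\int L_i\,d(\nu-\mu_i). \tag{6}$$

Next, $(\widehat K-\widehat F_i)(s)=(F_i-K)((-s)-)$. Applying (C3) at $-t-\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\sum_i\sup_{s\le t}(\widehat K(s)-\widehat F_i(s))_+\le(k-1)\widehat K(t),$$
which is (C2) for the reflected problem. The argument for (6), applied to the reflected measures and the decreasing functions $y\mapsto R_i(-y)$, yields
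$$\sum_l\int Q_l\,d\eta_l\ge\sum_i\int R_i\,d(\nu-\mu_i). \tag{7}$$

Integrate (5) against $\eta$ and use (6) and (7). Since $\delta_i\ge0$ and $\eta_i\le\mu_i$,
$$\int\chi\,d\eta\le\sum_i\int\delta_i\,d\eta_i+\sum_i\int(L_i+R_i)\,d\mu_i\le\sum_i\int\varphi_i\,d\mu_i.$$
Lemma 1 completes the proof. ∎

Thus, for any cost and any law-invariant risk measure, (1) is an optimization over a single cdf under the convex constraints (C1)–(C3).

**Remark 1.** If $F_i=F$ for all $i$, the suprema in (C2) and (C3) can be dropped because the right sides are monotone. The two conditions become
$$\frac{nF-k+1}{n-k+1}\le K\le\frac{nF}{k},$$
and we recover Rychlik (1994).

If $k=n$, then (C2) says that $K\le\min_iF_i$. Condition (C3) then follows from (C1), because $F_i(s)-K(s)\le(\nu-\eta_i)((t,\infty))$ for $s\ge t$. This recovers Theorem 1 of Ansari (2026).

**Example 1.** Let $n=3$, $k=2$, $X_1=1/2$ and $X_2,X_3\sim\mathrm U[0,1]$. Then $G(t)=t$ on $[0,1/2)$ and $G(1/2)=1$. The cdf $G$ satisfies (C1) and the pointwise bounds. However, (C2) requires
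$$K(s)+K(t)\le2t\qquad\text{for }s<1/2\le t\le1,$$
and $G$ violates this. The suprema in Theorem 1 therefore cannot be dropped in general.

## 4 Stochastic dominance on a set of thresholds

For increasing costs and monotone risk measures, one only needs to bound the cdf from one side.

**Theorem 2.** *Let $T\subseteq\mathbb R$ and $g:T\to[0,1]$ be arbitrary. There is $\mathbf X\in\mathcal F$ with $\mathbb P(X_{(k)}\le t)\ge g(t)$ for all $t\in T$ if and only if*
$$\sum_{i=1}^n\big(g(s_i)-F_i(s_i)\big)_+\le(n-k)\max_{i\in[n]}g(s_i)\quad\text{for all }s_1,\dots,s_n\in T. \tag{8}$$

*Proof.* **Necessity.** Let $K$ be the cdf of $X_{(k)}$. Enlarging the probability space if needed, write $X_{(k)}=K^{-1}(U)$, where $U$ is uniform and $K^{-1}$ is the left quantile function. For $s\in T$, the inequality $U\le g(s)$ implies $X_{(k)}\le s$. With $\gamma=\max_ig(s_i)$,
$$g(s_i)-F_i(s_i)\le\mathbb P(U\le g(s_i),\ X_i>s_i)\le\mathbb P(U\le\gamma,\ X_i>X_{(k)}).$$
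The last probabilities sum to at most $q\gamma$.

**Sufficiency.** With the convention $\sup\varnothing=0$, put
$$g^*(t)=\sup\{g(z):z\in T,\ z\le t\},\qquad K(t)=g^*(t+).$$
For $s\le t<t'$, monotonicity and right-continuity of $F_i$ give
$$K(s)-F_i(s)=\lim_{s'\downarrow s}\big(g^*(s')-F_i(s')\big)\le\sup_{z\in T,\,z\le t'}\big(g(z)-F_i(z)\big)_+.$$
By (8), the right sides sum to at most $qg^*(t')$. Letting $t'\downarrow t$ proves (C2) for $K$. Letting $t\to-\infty$ in (C2) gives $nK(-\infty)\le qK(-\infty)$, so $K(-\infty)=0$. Hence $K$ is the cdf of a probability measure $\nu$ on $(-\infty,\infty]$.

We apply Lemma 1 with $E=\overline{\mathbb R}$, $\eta=\nu$ and $S=\{(\mathbf x,y):x_{(k)}\le y\}$. Given test functions, define $L_i$ and $\theta$ as in the proof of Theorem 1, and fix $y$. For $q$ indices with the largest values of $L_i(y)$, choose $x_i$ with $\varphi_i(x_i)=0$. For the other $k$ indices, choose $x_i\le y$ with $\varphi_i(x_i)=L_i(y)$. Then $(\mathbf x,y)\in S$, so
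$$\chi\le\sum_iL_i-q\theta-\sum_i(L_i-\theta)_+.$$
Lemma 2 with $\eta_i=0$ gives
$$\int\chi\,d\nu\le\sum_i\int L_i\,d\mu_i\le\sum_i\int\varphi_i\,d\mu_i.$$
We obtain $\mathbf X\in\mathcal F$ and $Y\sim\nu$ with $X_{(k)}\le Y$. Thus $\mathbb P(X_{(k)}\le t)\ge K(t)\ge g(t)$ on $T$. ∎

We now take $g=G$. By (2), $G(t)$ is the largest $b\in[0,1]$ with $\sum_i(b-F_i(t))_+\le qb$. Writing $d_i=(G-F_i)_+$, we get
$$\sum_id_i(t)\le qG(t),\quad\text{with equality if }G(t)<1. \tag{9}$$

**Corollary 1.** *For any $T\subseteq\mathbb R$, the following are equivalent.*

1. *Some attainable cdf equals $G$ on $T$.*
2. *For all $s,t\in T$, some attainable cdf equals $G$ on $\{s,t\}$.*
3. *For all $s\le t$ in $T$, we have $\sum_i\big(d_i(s)\vee d_i(t)\big)\le(n-k)G(t)$.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Theorem 2.

Assume 3. By (9), each $d_i$ is increasing on $T\cap\{G<1\}$. On $\{G=1\}$, the function $d_i=1-F_i$ is decreasing. Given $s_1,\dots,s_n\in T$, let $s$ be the largest of them with $G(s)<1$ and $t$ the smallest with $G(t)=1$. If only one of these exists, use it for both. Then $d_i(s_i)\le d_i(s)\vee d_i(t)$ for every $i$, so (8) holds for $g=G$. Since attainable cdfs never exceed $G$, Theorem 2 gives 1. ∎

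**Remark 2.** Take $T=\mathbb R$ and $\tau=\inf\{t:G(t)=1\}$. Statement 3 says that each $d_i$ is increasing on $(-\infty,\tau)$ and, if $\tau<\infty$, that
$$\sum_i\big(d_i(\tau-)\vee(1-F_i(\tau))\big)\le n-k.$$
After rearranging with $\sum_id_i(\tau-)=qG(\tau-)$, these are the two conditions of Lin et al. (2026, Theorem 4).

## 5 Approximate attainment for arbitrary marginals

**Definition 1.** An increasing function $\psi:[0,1]\to[0,1]$ is *$(n,k)$-universal* if, for all marginals $F_1,\dots,F_n$, some attainable cdf $K$ satisfies $K\ge\psi\circ G$ on $\mathbb R$.

For $\mathbf a\in[0,1]^n$ and $r\in[k]$, define
$$\beta_r(\mathbf a)=1\wedge\min_{J\subseteq[q+r],\ |J|>q}\frac{\sum_{i\in J}a_i}{|J|-q}.$$

**Theorem 3.** *An increasing function $\psi:[0,1]\to[0,1]$ is $(n,k)$-universal if and only if*
$$\sum_{r=1}^k\psi(\beta_r(\mathbf a))\le\sum_{i=1}^na_i\quad\text{for all }\mathbf a\in[0,1]^n. \tag{10}$$
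*The simpler condition*
$$\sum_{r=1}^k\psi\Big(1\wedge\frac xr\Big)\le x\quad\text{for all }x\ge0 \tag{11}$$
*is always sufficient, and it is necessary when $n\ge2k-1$.*

*Proof.* **Sufficiency of (10).** We check (8) for $g=\psi\circ G$. Fix $s_1,\dots,s_n$ and put $\gamma=\max_ig(s_i)$. If at most $q$ summands in (8) are positive, the inequality is clear.

Otherwise, relabel the components so that the positive summands have indices $1,\dots,q+p$, where $p\in[k]$, and $s_1\ge\dots\ge s_{q+p}$. Put $a_i=F_i(s_i)$ for these indices and $a_i=0$ for the others. If $r\le p$ and $i\le q+r$, then $F_i(s_{q+r})\le a_i$. Thus $G(s_{q+r})\le\beta_r(\mathbf a)$ by (2), and
$$\sum_{i=1}^{q+p}g(s_i)\le q\gamma+\sum_{r=1}^p\psi(\beta_r(\mathbf a))\le q\gamma+\sum_{i=1}^{q+p}F_i(s_i).$$
This is (8).

**Necessity of (10).** Let $X_i$ equal $1$ with probability $a_i$ and $(k+1)\wedge(n+2-i)$ otherwise. Let $N$ count the components equal to $1$. For $r\in[k]$, put $t_r=k+1-r$. Then $F_i(t_r)=a_i$ for $i\le q+r$, and $F_i(t_r)=1$ for the other $k-r$ indices.

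Every $J\subseteq[n]$ therefore satisfies $\sum_{i\in J}F_i(t_r)\ge(|J|-q)\beta_r(\mathbf a)$, so $G(t_r)\ge\beta_r(\mathbf a)$. Also, $X_{(k)}\le t_r$ implies $N\ge r$. If $\psi$ is universal, a suitable coupling gives
$$\sum_{r=1}^k\psi(\beta_r(\mathbf a))\le\sum_{r=1}^k\mathbb P(N\ge r)\le\mathbb E[N]=\sum_ia_i.$$

**Condition (11).** Since $\beta_r(\mathbf a)\le1\wedge(\sum_ia_i/r)$, condition (11) implies (10).

Conversely, for $0\le x\le q+1$, let $\mathbf a^x$ have its first $q+1$ entries equal to $x/(q+1)$ and the others equal to zero. Suppose $r\le k\wedge(q+1)$. If $J\subseteq[q+r]$ contains $j$ of the first $q+1$ indices, then
$$|J|-q\le r-(q+1-j)\le\frac{rj}{q+1},$$
with equality for $J=[q+r]$. Hence
$$\beta_r(\mathbf a^x)=1\wedge\frac xr\qquad\text{for }r\le k\wedge(q+1). \tag{12}$$
If $n\ge2k-1$, then $k\le q+1$, so (10) gives (11) for $x\le k$. For $x>k$, (11) is automatic. ∎

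Let $C_{n,k}$ be the least $C\ge1$ such that $u\mapsto u/C$ is $(n,k)$-universal, and put
$$\varepsilon_k=\max_{1\le j\le\ell\le k}\frac j\ell\,(h_\ell-h_j).$$
For instance, $\varepsilon_2=1/4$ and $\varepsilon_3=5/18$.

**Corollary 2.**

1. *We have $h_{k\wedge(n-k+1)}\le C_{n,k}\le h_k\wedge(1+h_{n-k})$. In particular, $C_{n,k}=h_k$ when $n\ge2k-1$.*
2. *For all marginals, some attainable $K$ satisfies $G-\varepsilon_k\le K\le G$. The constant is optimal when $n\ge2k-1$. Moreover, $\varepsilon_k<1/e$ and $\varepsilon_k\to1/e$ as $k\to\infty$.*

*Proof.* For part 1, (11) gives $C_{n,k}\le h_k$. The lower bound follows from (10) and (12) with $x=1$.

It remains to show that $\sum_r\beta_r(\mathbf a)\le(1+h_q)\sum_ia_i$. If $q=0$, use $\beta_r(\mathbf a)\le a_r$. If $q\ge1$, take $J_r=\{i\ge1:r-q<i\le r+q\}$, which gives
$$\beta_r(\mathbf a)\le\frac1{r\wedge q}\sum_{i\in J_r}a_i.$$
Each $i$ belongs to at most $2q$ of these sets. Its total coefficient is thus at most $\sum_{r=1}^{2q}1/(r\wedge q)=h_q+1$.

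For part 2, take $\psi(u)=(u-\varepsilon)_+$ with $\varepsilon\ge0$. Then (11) is equivalent to
$$\sum_{r=1}^{\ell}\Big(1\wedge\frac xr\Big)-x\le\ell\varepsilon\quad\text{for all }\ell\in[k]\text{ and }x\ge0.$$
The left side is piecewise linear in $x$, with breakpoints $1,\dots,\ell$. It vanishes at $0$, equals $j(h_\ell-h_j)$ at $x=j\in[\ell]$, and decreases beyond $\ell$. So (11) holds exactly when $\varepsilon\ge\varepsilon_k$.

Finally, $(j/\ell)(h_\ell-h_j)<(j/\ell)\log(\ell/j)\le1/e$ for $j<\ell$. Taking $\ell=k$ and $j=\lceil k/e\rceil$ gives the limit. ∎

**Remark 3.** Harmonic numbers also appear in the test of Hommel (1983), which combines Rüger's bounds across different ranks for uniform marginals. Here the rank is fixed, and the loss comes from differences between the marginals.

## 6 Risk measure bounds

Let $Y_G\sim G$ and $Y_H\sim H$. The bounds of Lin et al. (2026, Theorems 6 and 7) are the mean and ES of these two variables. We now quantify their error.

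### 6.1 Mean and ES for general marginals

For $Y\ge0$ and $\alpha\in(0,1]$, recall that
$$\mathrm{ES}_\alpha(Y)=\int_0^\infty\Big(1\wedge\frac{\mathbb P(Y>t)}\alpha\Big)dt,$$
so that $\mathrm{ES}_1$ is the mean.

**Corollary 3.** *Suppose that the marginals are integrable and supported on $[0,\infty)$. Then one coupling $\mathbf X\in\mathcal F$ satisfies*
$$\frac{\mathrm{ES}_\alpha(Y_H)}{h_{n-k+1}}\le\mathrm{ES}_\alpha(X_{(k)})\le\mathrm{ES}_\alpha(Y_H)\quad\text{for all }\alpha\in(0,1].$$
*If $2k\ge n+1$, the constant cannot be improved for any fixed $\alpha$.*

*Proof.* Put $m=n-k+1$. After reflection, Corollary 2 gives a coupling with $\mathbb P(X_{(k)}\ge t)\ge(1-H(t-))/h_m$ for all $t$. Taking right limits gives $\mathbb P(X_{(k)}>t)\ge(1-H(t))/h_m$. Both inequalities now follow from the formula for ES and the bound $\mathbb P(X_{(k)}>t)\le1-H(t)$.

For optimality, suppose $m\le k$. Let $k$ components each equal $m$ with probability $\alpha/k$ and $0$ otherwise. Let the remaining components be the constants $1,\dots,m-1$. If $N$ counts the components equal to $m$, then $X_{(k)}=N\wedge m$. Every coupling therefore has $\mathrm{ES}_\alpha(X_{(k)})\le\mathbb E[N]/\alpha=1$.

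On the other hand, for $r\in[m]$ and $t\in[r-1,r)$, the sharp pointwise bounds give $1-H(t)=\sup_{\mathbf X\in\mathcal F}\mathbb P(N\ge r)=\alpha/r$. Hence $\mathrm{ES}_\alpha(Y_H)=h_m$. ∎

For the second largest of $n\ge3$ nonnegative risks, the worst-case factor is thus exactly $3/2$.

### 6.2 Exact optimal cost in a model with outliers

Suppose that the first $p$ marginals equal $F$ and the other $n-p$ equal $F_0$, where $1\le p<k\le n-p$. The cdfs $F$ and $F_0$ are arbitrary. Define
$$u=(G-F)_+,\qquad w=\frac{(n-p)F_0-(k-p)G}{p},\qquad\kappa=\frac p{k-p}.$$
By (9), $pu+(n-p)(G-F_0)\le qG$, so $0\le u\le w$.

**Theorem 4.** *In this model, let $c:\mathbb R\to\mathbb R$ be continuous, increasing, and integrable under $F$ and $F_0$. Let $\lambda$ be its Stieltjes measure. For $v\in(0,1)$ and $t\in\overline{\mathbb R}$, put*
$$\Gamma_v(t)=\lambda\{s\le t:u(s)>v\}+\kappa\,\lambda\{s>t:w(s)\le v\}.$$
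*Then*
$$\min_{\mathbf X\in\mathcal F}\mathbb E[c(X_{(k)})]=\mathbb E[c(Y_G)]+\int_0^1\min_{t\in\overline{\mathbb R}}\Gamma_v(t)\,dv. \tag{13}$$

*Proof.* Since $\min_iF_i\le G\le\sum_iF_i$, the variable $c(Y_G)$ is integrable. So is $c(X_{(k)})$, and if $X_{(k)}\sim K$, then
$$\mathbb E[c(X_{(k)})]-\mathbb E[c(Y_G)]=\int(G-K)\,d\lambda.$$
For an increasing function $V:\mathbb R\to[0,1]$, put
$$Z_V=(u-V)_++\kappa(V-w)_+.$$
Steps (a) and (b) reduce the problem to minimizing $\int Z_V\,d\lambda$, and step (c) carries out this minimization.

(a) *Every attainable $K$ satisfies $G-K\ge Z_V$ for some $V$.* Take $V(t)=\sup_{s\le t}(K(s)-F(s))_+$. Since $K\le G$ and $K\le F+V$, we have $G-K\ge(u-V)_+$. Condition (C2) gives $pV+(n-p)(K-F_0)\le qK$, which rearranges to $G-K\ge\kappa(V-w)$. As $u\le w$, at most one term of $Z_V$ is positive at each point. The claim follows.

(b) *For every $V$, some attainable $K$ satisfies $G-K\le Z_V$.* Put $g=G-Z_V$ and $T=\{g\ge0\}$. The definitions give
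$$g-F\le V,\qquad(n-p)(g-F_0)\le qg-pV. \tag{14}$$
To verify (8) on $T$, it suffices to show that, for $s,s'\in T$ and $\gamma=g(s)\vee g(s')$,
$$p\,(g(s)-F(s))_++(n-p)(g(s')-F_0(s'))_+\le q\gamma. \tag{15}$$
If the second term vanishes, this follows from $p\le q$. Otherwise we use
$$(g(s)-F(s))_+\le V(s')+\gamma-g(s').$$
For $s\le s'$, this holds by (14) and monotonicity of $V$. For $s>s'$, it holds because $F(s)\ge F(s')\ge g(s')-V(s')$. Together with (14), it bounds the left side of (15) by $p(\gamma-g(s'))+qg(s')\le q\gamma$. Theorem 2 gives an attainable $K$ with $K\ge g$ on $T$, and hence on $\mathbb R$.

(c) *Minimization over $V$.* We use the level-set method of isotonic regression (see Jordan, Mühlemann and Ziegel, 2022) and a monotone selection of minimizers in the manner of Topkis (1978). By Tonelli's theorem,
$$\int Z_V\,d\lambda=\int_0^1\big(\lambda\{V\le v<u\}+\kappa\,\lambda\{w\le v<V\}\big)\,dv. \tag{16}$$
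The set $\{V>v\}$ is a half-line, $\mathbb R$ or $\varnothing$, and $\lambda$ has no atoms. Thus the integrand equals $\Gamma_v(t)$ for some $t\in\overline{\mathbb R}$. This proves the lower bound in (13).

We have $u(s)\to0$ as $s\to\pm\infty$, and $w(s)\to q/p\ge1$ as $s\to\infty$. For $v\in(0,1)$, the set $\{u>v\}$ is therefore bounded and $\{w\le v\}$ is bounded above. Hence $\Gamma_v:\overline{\mathbb R}\to[0,\infty]$ is continuous, finite on $(-\infty,\infty]$, and decreasing near $-\infty$. It has a largest minimizer $t_v\in(-\infty,\infty]$.

For $-\infty<t<t'\le\infty$, the difference
$$\Gamma_v(t')-\Gamma_v(t)=\lambda\{t<s\le t':u(s)>v\}-\kappa\,\lambda\{t<s\le t':w(s)\le v\}$$
is decreasing in $v$. If $v<v'$ and $t_{v'}<t_v$, it follows that
$$\Gamma_{v'}(t_v)-\Gamma_{v'}(t_{v'})\le\Gamma_v(t_v)-\Gamma_v(t_{v'})\le0,$$
contradicting the choice of $t_{v'}$. So $t_v$ is increasing in $v$.

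Define the increasing function $V(s)=\int_0^1\mathbf 1_{\{t_v<s\}}\,dv$. For each $s$, the conditions $v<V(s)$ and $t_v<s$ agree for all but at most one $v$. By (16) and Tonelli's theorem, $\int Z_V\,d\lambda=\int_0^1\Gamma_v(t_v)\,dv$. Step (b) now gives a coupling that attains (13). ∎

For integrable marginals, taking $c(x)=(x-z)_+$ also gives the exact infimum of ES, through the formula $\mathrm{ES}_\alpha(Y)=\inf_z\{z+\mathbb E[(Y-z)_+]/\alpha\}$ of Rockafellar and Uryasev (2002). Reflection gives the maximal expected cost when $1\le p<n-k+1\le n-p$.

**Example 2.** In Example 1, take $c(x)=x$. The lower bound of Lin et al. (2026, Theorem 6) is $\mathbb E[Y_G]=3/8$. Here $p=\kappa=1$, and for $0<v<1/2$,
$$\{u>v\}=(v,1/2),\qquad\{w\le v\}=(-\infty,v]\cup[1/2,(1+v)/2].$$
Thus $\min\Gamma_v=(v/2)\wedge(1/2-v)$ for these $v$, and $\min\Gamma_v=0$ for $v\ge1/2$. By (13), the least possible expected median is
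$$\frac38+\frac1{24}=\frac5{12}.$$

## 7 Conclusion

Conditions (C1)–(C3) describe all laws of a single order statistic for every rank and all marginals (Theorem 1). Their one-sided form decides attainment of the pointwise bound on any set of thresholds (Theorem 2 and Corollary 1). It also determines the approximation guarantees that hold for all marginals (Theorem 3).

Some questions remain open. The couplings are obtained by separation and are not given by an explicit formula. The optimal cost is evaluated explicitly only in the model of Theorem 4. For $n<2k-1$, our explicit bounds determine $C_{n,k}$ only up to an additive error of less than one.
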